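# Procedures for FDR control among the weakest discoveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benjamini–Hochberg (BH) procedure controls the chance that a typical discovery is false, and the Support Line (SL) procedure controls the chance that the last one is. An intermediate quantity, the FDR within the less significant half of the discoveries, was recently used by Mostow and Xiang (2026) to show how uneven a rejection set can be. We ask whether it can be controlled directly. On this half, BH can exceed its nominal level by a factor of two, and SL by an unbounded factor. We give a sliding step-up procedure that controls the FDR within the last fraction $\theta$ of its discoveries at level $qm_0/m$, for independent uniform null $p$-values and arbitrary non-nulls. We prove the same bound for a family of smoothed SL procedures, under an error rate that weights each discovery by a power of its $p$-value. Both bounds are asymptotically attained in regular two-groups models. Finally, we show that the general plug-in bound for adaptive BH holds for all of these procedures, including SL itself. Any monotone estimator of $m_0$ justified by that bound therefore also gives boundary FDR control.

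## 1 Introduction

A list of discoveries is rarely of uniform quality. The false discovery rate (FDR, Benjamini and Hochberg, 1995) averages over the whole list, so very strong findings can offset weak ones near the threshold (Finner and Roters, 2001). The boundary FDR (bFDR, Soloff et al., 2024; Xiang, Soloff and Fithian, 2026) goes to the other extreme and looks only at the rejection with the largest $p$-value. Under independence, BH controls the first of these rates and SL controls the second, both at $\pi_0q$. Here $\pi_0$ is the proportion of true nulls and $q$ is the nominal level.

To make the case for boundary control on real data, Mostow and Xiang (2026, Section 5) use a third quantity. They split a rejection set in two by rank and estimate the FDR of each part. For 27 discoveries made by adaptive BH at level 10% in a growth mindset meta-analysis, the estimates are 4% for the first half and 14% for the second. The second-half FDR is easy to explain, and it describes the findings most in need of replication. To our knowledge it has served only as a diagnostic. Can it be controlled, in finite samples and without wasting part of the level?

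The obvious candidates fall short (Proposition 3.1). BH must be run at level $q/2$, which amounts to charging every false discovery to the second half. SL is conservative when the non-null density is decreasing, and it can fail badly otherwise. Taking the longest list whose estimated second-half FDR is below $q$ fails even under the global null. The difficulty is that both ends of the second half depend on the data, so a null $p$-value can move the window onto itself.

In this paper, we answer the question affirmatively for the last fraction $\theta$ of the list, for every $\theta$ (Theorem 3.1). The procedure reduces to BH when $\theta=1$ and always contains the rejections of BH at level $\theta q$. We also treat a smooth version of the criterion, in which a discovery has weight proportional to $p^\gamma$. These error rates run from the FDR to the bFDR as $\gamma$ goes from $0$ to $\infty$, and a closed-form modification of SL controls each of them (Theorem 3.2).

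Both results allow an estimate of $\pi_0$ to be plugged in (Theorem 3.3). At $\gamma=\infty$, this extends the guarantees for Storey-adjusted SL to general monotone estimators, and it removes the cap on the threshold when Storey's parameter is fixed. Section 4 compares the procedures in a model where their limiting behavior can be computed exactly.

## 2 Background

### 2.1 Error rates between the FDR and the bFDR

Consider null hypotheses $H_1,\dots,H_m$ with $p$-values $p_1,\dots,p_m$. Write $\mathcal H_0$ for the set of true nulls, $m_0=|\mathcal H_0|$ and $\pi_0=m_0/m$. Our finite-sample results use one assumption.

**(A)** For each $i\in\mathcal H_0$, $p_i$ is Uniform$(0,1)$ and independent of $p_{-i}:=(p_j)_{j\ne i}$.

Order the hypotheses so that $p_{(1)}\le\dots\le p_{(m)}$, and put $p_{(0)}:=0$. Ties may be broken arbitrarily, since almost surely they involve no null. Every procedure below rejects $H_{(1)},\dots,H_{(R)}$ for some $R$. For a level $q\in(0,1)$ and slope $s=q/m$, the BH and SL procedures are
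$$
R_{\rm BH}=\max\{k\ge0:p_{(k)}\le sk\},\qquad R_{\rm SL}=\operatorname*{argmax}_{k=0,\dots,m}\{sk-p_{(k)}\}.
$$
Throughout, argmax means the largest maximizer.

**Tail FDR.** A *window sequence* consists of integers $1\le d_k\le k$ such that both $d_k$ and $\ell_k:=k-d_k$ are non-decreasing. The tail FDR is the expected proportion of nulls among the last $d_R$ discoveries:
$$
\operatorname{tFDR}:=\mathbb E\left[\frac{\#\{j:\ell_R<j\le R,\ H_{(j)}\text{ is true}\}}{d_R}\right],\tag{1}
$$
where the ratio is zero if $R=0$. The main example is $d_k=\lceil\theta k\rceil$ with $\theta\in(0,1]$. Then $\theta=1$ gives the FDR, $\theta\le1/m$ gives the bFDR, and $\theta=1/2$ gives the second half as defined by Mostow and Xiang (2026). Their estimate for a list of length $k$, with $m$ in place of $\hat m_0$, is
$$
\widehat{\operatorname{tFDR}}(k)=\frac{m\,(p_{(k)}-p_{(\ell_k)})}{d_k}.\tag{2}
$$
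Another example is $d_k=\min(k,D)$, which examines the last $D$ discoveries.

**Weighted FDR.** For $\gamma\in(0,\infty)$, define
$$
\operatorname{wFDR}_\gamma:=\mathbb E\left[\frac{\sum_{j\le R}p_{(j)}^\gamma\,1\{H_{(j)}\text{ is true}\}}{\sum_{j\le R}p_{(j)}^\gamma}\right],\qquad 0/0:=0.\tag{3}
$$
This is the probability that an auditor finds an error, if the auditor picks one discovery with probability proportional to $p^\gamma$. For positive $p$-values, (3) tends to the FDR as $\gamma\to0$ and to the bFDR as $\gamma\to\infty$. We therefore set $\operatorname{wFDR}_\infty:=\operatorname{bFDR}$.

In a two-groups model with a decreasing non-null density, both (1) and (3) lie between the FDR and the bFDR. Indeed, given the $p$-values, each averages the non-decreasing posterior null probabilities of $H_{(1)},\dots,H_{(R)}$ with non-decreasing weights. Under (A) alone there is no such ordering.

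### 2.2 Related criteria and adaptive procedures

Benjamini and Hochberg (1997) introduced a weighted FDR whose weights are fixed before the data are seen. Meskaldji et al. (2011) divide the total number $V$ of false discoveries by a general function of $R$, and control the expected ratio with a step-up procedure. Applied to $V/d_R$, their approach bounds (1), but it counts the errors outside the window as well. It is the first pass of our procedure.

Zhang et al. (2026) control the probability that the last $k$ discoveries are *all* false, a weaker requirement than controlling the expected proportion that are false. Xiang, Fithian et al. (2026) bound the false discovery proportion near the cutoff asymptotically, in a model with an unknown symmetric null.

Adaptive BH procedures replace $m$ by an estimate $\hat m_0$. A single inequality covers every estimator that is non-decreasing in each $p$-value (Benjamini et al., 2006; Blanchard and Roquain, 2009). Gao and Roquain (2026) give a version that also allows a cap on the rejection threshold.

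For SL, estimators have been handled one at a time. Soloff et al. (2024, Theorem 4) treat Storey's estimator, with the threshold capped at its tuning parameter $\lambda$. Mostow and Xiang (2026) treat a two-stage estimator, and the adaptive Storey estimator of Gao (2025) with the threshold capped at $q$. Mostow et al. (2026) and Ramdas (2026) construct other data-dependent levels for SL.

## 3 The tail and weighted FDR procedures

**Sliding step-up procedure.** Given a window sequence and the slope $s=q/m$, the sliding step-up (SSU) procedure starts from $k=0$ and repeats the following steps.

1. Look for ranks $j>k$ such that
$$
p_{(j)}\le p_{(\ell_{k+1})}+s\,d_j.\tag{4}
$$
2. If there is one, replace $k$ by the largest and return to Step 1. Otherwise stop with $R=k$.

Each pass is a step-up test with critical values $sd_j$, measured from an origin that slides up as discoveries leave the window.

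We call a rank $j>k$ satisfying (4) a *witness* for $k$. Since the origin is non-decreasing in $k$, a witness $j$ for $k$ is also a witness for $k+1,\dots,j-1$. Hence
$$
R=\min\{k\ge0:\ k\text{ has no witness}\}.\tag{5}
$$
The proofs of all results in this section are given in Section 6.

**Theorem 3.1.** *Under (A), for every window sequence, the SSU procedure satisfies*
$$
\operatorname{tFDR}\le\pi_0q.
$$
*Equality holds if all non-null $p$-values are zero and $m_0\le d_m$.*

**Remark 3.1.** For $d_k=\lceil\theta k\rceil$, the first pass already rejects everything that BH rejects at level $\theta q$. For $\theta=1$ the origin stays at zero and SSU is BH. If $R>0$, the only witness for $R-1$ is $R$, so the reported list always satisfies $\widehat{\operatorname{tFDR}}(R)\le q$.

**Smoothed SL procedure.** For $\gamma\in(0,\infty)$, the procedure $\mathrm{SL}_\gamma$ is
$$
R=\operatorname*{argmax}_{k=0,\dots,m}\{sk-t_k\},\qquad t_k:=\Big((\gamma+1)\,s\sum_{j\le k}p_{(j)}^\gamma\Big)^{1/(\gamma+1)}.\tag{6}
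$$
For instance, $\mathrm{SL}_1$ draws the support line under the sequence $\sqrt{2s(p_{(1)}+\dots+p_{(k)})}$. Since $t_k\to p_{(k)}$ as $\gamma\to\infty$, we let $\mathrm{SL}_\infty$ be the ordinary SL procedure.

**Theorem 3.2.** *Under (A), for every $\gamma\in(0,\infty]$, the $\mathrm{SL}_\gamma$ procedure satisfies*
$$
\operatorname{wFDR}_\gamma\le\pi_0q.
$$

The case $\gamma=\infty$ is due to Soloff et al. (2024). We borrow their idea of following the optimal value of the objective as one $p$-value moves. For SL, the rate of change of that value is exactly the indicator of being the last rejection. For finite $\gamma$, it differs from the weight in (3) by a data-dependent factor. The new step is to bound this factor in terms of the optimal value itself.

**Remark 3.2.** For $\gamma\ge1$, $\mathrm{SL}_\gamma$ makes at least as many rejections as SL at level $q/2$, and at most as many as BH at level $q$ (Lemma 6.4). In regular two-groups models, both SSU and $\mathrm{SL}_\gamma$ attain the level $\pi_0q$ asymptotically (Theorem 6.1).

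**Adaptive versions.** Both procedures are defined for any finite list of $p$-values and any slope $s>0$. Given a measurable estimator $\hat m_0:[0,1]^m\to(0,\infty)$ and a cap $\kappa\in(0,1]$, the adaptive version uses the slope $q/\hat m_0$ on the list of $p$-values that are at most $\kappa$. The choice $\kappa=1$ means no cap. Let $p^{i\to0}$ be the vector of $p$-values with $p_i$ replaced by zero.

**Theorem 3.3.** *Suppose (A) holds and, for each $i$ and each fixed $p_{-i}$, the estimator $\hat m_0$ is non-decreasing in $p_i\in[0,\kappa]$. Then the tFDR of adaptive SSU, and the $\operatorname{wFDR}_\gamma$ of adaptive $\mathrm{SL}_\gamma$ for any $\gamma\in(0,\infty]$, are at most*
$$
q\sum_{i\in\mathcal H_0}\mathbb E\left[\frac1{\hat m_0(p^{i\to0})}\right].\tag{7}
$$

Expression (7) is the usual bound on the FDR of adaptive BH, so the calculations made for BH can be reused (see Blanchard and Roquain, 2009; Döhler and Meah, 2023). We give two examples.

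**Storey with fixed threshold.** Let $\hat m_0=(1+\#\{j:p_j>\lambda\})/(1-\lambda)$ with $\lambda\in(0,1)$, as in Storey et al. (2004). This estimator is non-decreasing, so we may take $\kappa=1$. For $Y\sim\text{Binomial}(m_0-1,1-\lambda)$, we have $\mathbb E[1/(1+Y)]\le1/(m_0(1-\lambda))$ (Benjamini et al., 2006, Lemma 1). Hence (7) is at most $q$.

In particular, Storey-adjusted SL controls the bFDR with no cap, and removing the cap can only add rejections. This includes the choice $\lambda=q$ recommended by Mostow and Xiang (2026).

**Adaptive Storey.** The estimator of Gao (2025) chooses $\lambda\ge q$ by a stopping rule, and it does not change when a $p$-value moves within $[0,q]$. The optional stopping argument in that paper shows that the sum in (7) is at most one. Theorem 3.3 with $\kappa=q$ thus recovers Proposition 3.1 of Mostow and Xiang (2026) and extends it to (1) and (3).

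**Existing procedures.** Our last result in this section shows why new procedures are needed.

**Proposition 3.1.** *Let $d_k=\lceil k/2\rceil$ and fix $\gamma\in(0,\infty)$.*

*(a) Suppose (A) holds, all non-null $p$-values are zero, and $m_0/m\to\pi_0\in(0,1)$ as $m\to\infty$. Then BH has $\operatorname{tFDR}\to\min(2\pi_0q,1)$ and $\operatorname{wFDR}_\gamma\to1$.*

*(b) There is $c_\gamma>0$ such that, for every sufficiently small $q$, SL has both tFDR and $\operatorname{wFDR}_\gamma$ at least $c_\gamma\,q\log(1/q)$ in some configuration satisfying (A).*

*(c) Under (A) and the global null, with $m\ge2$, the rule that takes the largest $k$ with $\widehat{\operatorname{tFDR}}(k)\le q$ (or zero if there is none) has $\operatorname{tFDR}\ge1-e^{-2q}$.*

At $q=0.1$, the lower bound in (c) is $0.18$.

## 4 Numerical illustration

**A small example.** Take $m=10$, $q=0.2$, $\theta=1/2$, and the $p$-values
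$$
0.005,\ 0.012,\ 0.028,\ 0.05,\ 0.07,\ 0.10,\ 0.13,\ 0.4,\ 0.6,\ 0.9.
$$
The first pass of SSU reaches $k=3$. The origin then moves to $p_{(2)}=0.012$, and the second pass reaches $k=5$ because $0.07\le0.012+3\times0.02$. With the origin at $p_{(3)}$ there is no witness, so SSU makes five rejections. BH at level $0.1$ and SL at level $0.2$ each make three, while BH at level $0.2$ makes seven.

**A large-sample comparison.** Consider the two-groups model with $\pi_0=0.75$ and Beta$(1/2,1)$ non-nulls. Let $q=0.2$, so that $\pi_0q=0.15$. Write a rejection threshold as $(w/17)^2$. BH at level $0.2$ has limiting threshold $w=1$, and in general $w$ is the power relative to that procedure.

The limiting proportion of nulls between thresholds $w'$ and $w$ is
$$
\frac{3(w+w')}{17+3(w+w')},
$$
and the limiting $\operatorname{wFDR}_1$ is $9w/(34+9w)$. By Theorem 6.1, SSU with $\theta=1/2$ has $w=(63-\sqrt{3489})/6$, and $\mathrm{SL}_1$ has $w=2/3$. Table 1 is computed from these formulas.

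| Procedure | Relative power | FDR | Second-half FDR | $\operatorname{wFDR}_1$ | bFDR |
|---|---|---|---|---|---|
| BH$(0.1)$ | 0.459 | 0.075 | 0.110 | 0.108 | 0.140 |
| SL$(0.2)$ | 0.500 | 0.081 | 0.118 | 0.117 | **0.150** |
| SSU$(0.2)$ | 0.655 | 0.104 | **0.150** | 0.148 | 0.188 |
| $\mathrm{SL}_1(0.2)$ | 0.667 | 0.105 | 0.152 | **0.150** | 0.190 |
| BH$(0.2)$ | 1.000 | **0.150** | 0.213 | 0.209 | 0.261 |

*Table 1: Limits as $m\to\infty$. Bold entries mark the error rate that each procedure targets at level $0.2$.*

In this model SSU makes 43% more true discoveries than BH at level $q/2$, which carries the same second-half guarantee. It makes 31% more than SL.

## 5 Discussion

The FDR among the weakest discoveries can be controlled with the same constant as the ordinary FDR, and with the same adaptive adjustments. We close with a comparison of the two criteria and two questions that we have not settled.

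**Ranks or weights.** The tail FDR is the easier criterion to report, but adding many $p$-values equal to zero widens its window and dilutes it. The weighted FDR gives such $p$-values no weight. At a fixed slope, they also leave the other decisions of $\mathrm{SL}_\gamma$ unchanged, since they only shift the objective in (6). Storey's estimator ignores them too, so Storey-adjusted $\mathrm{SL}_\gamma$ is unaffected by this form of the manipulation described by Finner and Roters (2001).

**The two endpoints.** Each family contains one of the two classical procedures, and neither contains both. With $d_k\equiv1$, SSU stops at the first spacing larger than $s$, which can be much earlier than SL. For finite $\gamma$, $\mathrm{SL}_\gamma$ can be conservative when discoveries are few. For example, when $m=1$ it rejects only if $p_1\le q(\gamma+1)^{-1/\gamma}$. We do not know whether a single valid family passes naturally from BH to SL.

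**Dependence.** Our proofs integrate over one null $p$-value while holding the others fixed, and they use the fact that its conditional density is at most one. They give no guarantee under positive dependence.

## 6 Proofs

**Theorem 3.3.** *The error rates of the adaptive procedures are at most (7).*

*Proof.* Each error rate equals $\sum_{i\in\mathcal H_0}\mathbb E[e_i]$, where $e_i$ is the weight given to $H_i$:

- for the tFDR, $e_i=1/d_R$ if the rank of $p_i$ lies in $(\ell_R,R]$;
- for $\operatorname{wFDR}_\gamma$ with $\gamma<\infty$, $e_i=p_i^\gamma/\sum_{j\le R}p_{(j)}^\gamma$ if $H_i$ is rejected;
- for the bFDR, $e_i=1$ if $p_i$ has rank $R$.

In all other cases $e_i=0$. In particular $e_i=0$ when $p_i>\kappa$.

Fix $i\in\mathcal H_0$ and condition on $p_{-i}$. When $p_i=x$, write $e(x)$ for the weight and $s(x)=q/\hat m_0$ for the slope. By assumption $s(x)$ is non-increasing on $[0,\kappa]$. By (A) and Lemma 6.1, 6.2 or 6.3, according to the procedure,
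$$
\mathbb E[e_i\mid p_{-i}]=\int_0^\kappa e(x)\,dx\le s(0)=\frac q{\hat m_0(p^{i\to0})}.
$$
Take expectations and sum over $i\in\mathcal H_0$. ∎

**Theorems 3.1 and 3.2.** *The error rates of SSU and $\mathrm{SL}_\gamma$ are at most $\pi_0q$. Equality holds for SSU if the non-null $p$-values are zero and $m_0\le d_m$.*

*Proof.* The inequalities are Theorem 3.3 with $\hat m_0\equiv m$ and $\kappa=1$.

In the equality case, $\ell_k\le\ell_m\le m-m_0$ for all $k\le m$. So the origin in (4) is always zero, and every rejected null lies in the window. SSU is then the step-up procedure with critical values $sd_j\le q$. Fix $i\in\mathcal H_0$ and let $K$ be the number of rejections on $p^{i\to0}$. As for any step-up procedure, $H_i$ is rejected exactly when $p_i\le sd_K$, and in that case $R=K$. Hence $\mathbb E[e_i\mid p_{-i}]=s$, and the sum over the nulls is $\pi_0q$. ∎

**Proposition 3.1.** *BH, SL and the step-up rule based on (2) exceed the nominal level as stated in (a)–(c).*

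*Proof.* (a) By the Glivenko–Cantelli theorem, $\max_k|p_{(k)}-Q(k/m)|\to0$ in probability, where $Q(u)=(u-1+\pi_0)_+/\pi_0$. The function $Q(u)-qu$ is negative on $(0,u_0)$ and positive on $(u_0,1]$, where $u_0=(1-\pi_0)/(1-\pi_0q)$. Thus $R/m\to u_0$, and the number $V=R-(m-m_0)$ of false discoveries satisfies $V/R\to\pi_0q$. The false discoveries occupy the last $V$ ranks. So the ratio in (1) is $\min(V/d_R,1)$ and the ratio in (3) is $1\{V>0\}$. Bounded convergence gives the claim.

(b) Let $K=\lfloor1/q\rfloor$ and $h=s(1+1/m)$, with $m$ large. Fix $K$ non-null $p$-values at $h,2h,\dots,Kh$, and let the other $m_0=m-K$ hypotheses be null. For $2\le r\le K$, let $E_r$ be the event that

- exactly one null lies in $(0,Kh]$, and it lies in $((r-1)h,rh)$;
- the $j$th smallest of the remaining nulls exceeds $Kh+sj$, for every $j$.

For $n$ independent uniforms and $a\in[0,1]$, the identity of Simes (1986) states that $\mathbb P(U_{(j)}>aj/n\text{ for all }j)=1-a$. Therefore, as $m\to\infty$,
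$$
\mathbb P(E_r)=m_0h\,(1-Kh)^{m_0-1}\Big(1-\frac{(m_0-1)s}{1-Kh}\Big)\longrightarrow q(1-q)e^{-qK}\ge\frac{q(1-q)}e.
$$

On $E_r$, the SL objective is at most zero at ranks below $r$. At rank $j+1$, for $r\le j\le K$, it equals $s(1-j/m)$, which is positive and decreasing in $j$. At later ranks it is smaller than at rank $K+1$. Hence $R\in\{r,r+1\}$.

Since $d_{r+1}\ge2$, the null of rank $r$ lies in the window, and its weight in (1) is at least $1/(r+1)$. Its weight in (3) is at least $((r-1)/r)^\gamma/(r+1)\ge2^{-\gamma}/(r+1)$. Summing over the disjoint events $E_2,\dots,E_K$ proves (b).

(c) Under the global null, $\operatorname{tFDR}=\mathbb P(R>0)$. The rule makes a rejection whenever $p_{(1)}\le s$ or $p_{(2)}-p_{(1)}\le s$. Both spacings exceed $s$ with probability $(1-2s)^m\le e^{-2q}$. ∎

### 6.1 Technical lemmas

The first three lemmas share a deterministic setting. Fix a list $y$ with entries $0\le y_1\le\dots\le y_n\le\kappa$, put $y_0:=0$, and fix a non-increasing function $s:[0,\kappa]\to(0,\infty)$.

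For $x\in(0,\kappa]$ different from every $y_j$, let $z^x_1\le\dots\le z^x_{n+1}$ be the list with $x$ inserted, and put $z^x_0:=0$. If $r(x)$ denotes the rank of $x$, then
$$
z^x_j=y_j\quad(j<r(x)),\qquad z^x_{j+1}=y_j\quad(j\ge r(x)).\tag{8}
$$
Run the procedure on $z^x$ with slope $s(x)$. Let $R(x)$ be the number of rejections and $e(x)$ the weight given to $x$. The finitely many excluded values of $x$ do not affect any integral.

**Lemma 6.1.** *For SSU with the tFDR weights, $\int_0^\kappa e(x)\,dx\le s(0)$.*

*Proof.* Say that $x$ is *counted* if $\ell_{R(x)}<r(x)\le R(x)$. Then $e(x)=1/d_{R(x)}$ for counted $x$, and $e(x)=0$ otherwise.

Let $k_0(x)$ be the number of rejections that SSU makes on $y$ alone with slope $s(x)$. A witness remains a witness when the slope increases. By (5), $k_0(x)$ is therefore non-increasing in $x$.

*Step 1: if $x$ is counted, then $R(x)>k_0(x)$.* Put $k=R(x)$. Suppose $k-1$ had a witness $j\ge k$ in $y$, so that $y_j\le y_{\ell_k}+s(x)d_j$. Since $\ell_k<r(x)\le j$, (8) gives
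$$
z^x_{j+1}=y_j\le z^x_{\ell_k}+s(x)d_j\le z^x_{\ell_{k+1}}+s(x)d_{j+1}.
$$
Then $j+1$ is a witness for $k$ in $z^x$, contradicting (5). So $k-1$ has no witness in $y$, and $k_0(x)\le k-1$.

Now fix a counted point $x'$, and set $k'=k_0(x')$ and $a=y_{\ell_{k'+1}}$. By Step 1, every counted $x\le x'$ satisfies
$$
R(x)>k_0(x)\ge k',\qquad r(x)>\ell_{R(x)}\ge\ell_{k'+1}.
$$
In particular, for every such $x$,
$$
R(x)>k',\qquad x>a,\qquad z^x_{\ell_{k'+1}}=a.\tag{9}
$$

*Step 2: an upper bound on $x'$.* Since $R(x')>k'$, the rank $k'$ has a witness $J$ in $z^{x'}$. By (9), this means
$$
z^{x'}_J\le a+s(x')d_J.\tag{10}
$$
If $J<r(x')$, then $z^{x'}_J=y_J$, and $J$ would be a witness for $k'$ in $y$. This contradicts the definition of $k'$. Hence $J\ge r(x')$, and (10) gives $x'\le a+s(x')d_J$.

*Step 3: every counted $x\le x'$ has $R(x)\ge J$.* We have $z^x_J\le z^{x'}_J$ and $s(x)\ge s(x')$. By (9) and (10), $J$ is a witness for $k'$ in $z^x$, and hence for all of $k',\dots,J-1$. The rank $R(x)$ exceeds $k'$ and has no witness, so $R(x)\ge J$.

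Thus all counted points up to $x'$ lie in $(a,\,a+s(x')d_J]$ and have weight at most $1/d_J$. It follows that
$$
\int_0^{x'}e(x)\,dx\le s(x')\le s(0).
$$
Letting $x'$ approach the supremum of the counted points completes the proof. If there are no counted points, the claim is trivial. ∎

**Lemma 6.2.** *For $\mathrm{SL}_\gamma$ with the $\operatorname{wFDR}_\gamma$ weights and $0<\gamma<\infty$, $\int_0^\kappa e(x)\,dx\le s(0)$.*

*Proof.* Put $\beta=1/(\gamma+1)$ and $c(x)=(\gamma+1)^\beta s(x)^{\beta-1}$, which is non-decreasing in $x$. For $A\subseteq\{1,\dots,n\}$, let $S_A=\sum_{j\in A}y_j^\gamma$. For $x\ge0$ and $c>0$, define
$$
M(x,c)=\max_A\big\{|A|-c\,(S_A+x^\gamma)^\beta\big\},\qquad u(x,c)=M(0,c)-M(x,c),
$$
and let $U(x)=u(x,c(x))$. One can think of $U(x)$ as the cost of including $x$ in the rejection set.

*Step 1: $U$ is non-negative and non-decreasing.* Clearly $u\ge0$, and $u$ is non-decreasing in $x$. It remains to check that $u(x,\cdot)$ is non-decreasing for $x>0$.

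Both $M(0,\cdot)$ and $M(x,\cdot)$ are continuous and piecewise linear. Take a point $c$ where both are differentiable, and let $A_0$ and $A_1$ be respective maximizers. Adding the two optimality inequalities gives
$$
(S_{A_1}+x^\gamma)^\beta-S_{A_1}^\beta\le(S_{A_0}+x^\gamma)^\beta-S_{A_0}^\beta.
$$
Since $\beta<1$, the map $S\mapsto(S+x^\gamma)^\beta-S^\beta$ is strictly decreasing, so $S_{A_1}\ge S_{A_0}$. Therefore
$$
\frac{\partial u}{\partial c}=(S_{A_1}+x^\gamma)^\beta-S_{A_0}^\beta\ge0.
$$

*Step 2: bounds on $U$ and $U'$ at a rejected point.* Suppose $x$ is rejected together with the entries of $y$ indexed by $A$. Write
$$
c=c(x),\qquad Z=S_A+x^\gamma,\qquad t=\big((\gamma+1)s(x)Z\big)^\beta,
$$
so that $c\beta Z^{\beta-1}=t^{-\gamma}$.

After division by $s(x)$, the objective in (6) is the number of rejected entries minus $c$ times the $\beta$th power of the sum of their $\gamma$th powers. Among sublists of a given size, the smallest entries are best. So the rejected set maximizes this objective over all sublists of $z^x$. Comparing with the sublists that contain $x$ shows that $A$ attains $M(x,c)$. Comparing with those that do not gives $1+M(x,c)\ge M(0,c)$, that is,
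$$
U(x)\le1.\tag{11}
$$

Using $A$ as a candidate in $M(0,c)$, and then the concavity of $S\mapsto S^\beta$, we get
$$
U(x)\ge c\,(Z^\beta-S_A^\beta)\ge c\beta Z^{\beta-1}x^\gamma=(x/t)^\gamma.\tag{12}
$$

For $0<h<x$, Step 1 gives $U(x-h)\le u(x-h,c)$. Using $A$ as a candidate in $M(x-h,c)$,
$$
U(x)-U(x-h)\ge M(x-h,c)-M(x,c)\ge c\big[Z^\beta-(S_A+(x-h)^\gamma)^\beta\big].
$$
Hence, if $U$ is differentiable at $x$,
$$
U'(x)\ge\gamma x^{\gamma-1}/t^\gamma.\tag{13}
$$

*Step 3: integration.* Being monotone, $U$ is differentiable almost everywhere. By (12) and (13), for almost every rejected $x$,
$$
e(x)=\frac{x^\gamma}Z=s(x)\,\frac{\gamma+1}\gamma\cdot\frac xt\cdot\frac{\gamma x^{\gamma-1}}{t^\gamma}\le s(0)\,\frac{\gamma+1}\gamma\,U(x)^{1/\gamma}\,U'(x)=s(0)\,\big(U^{1+1/\gamma}\big)'(x).
$$
Let $\bar x$ be the supremum of the rejected points, or zero if there are none. By Step 1 and (11), $U^{1+1/\gamma}$ is non-decreasing on $(0,\bar x)$ with values in $[0,1]$. Its derivative is therefore non-negative and integrates to at most one over this interval. ∎

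**Lemma 6.3.** *For SL with the bFDR weights, $\int_0^\kappa e(x)\,dx\le s(0)$.*

For a constant slope, this is Lemma 2 of Soloff et al. (2024).

*Proof.* We must bound the Lebesgue measure of $B=\{x:R(x)=r(x)\}$. Take $x<x'$ in $B$. Put $r=r(x)$, and let $N$ be the number of $y_j$ between $x$ and $x'$, so that $r(x')=r+N$.

In $z^x$, rank $r$ is at least as good as rank $r+N$, and $z^x_{r+N}<x'$. In $z^{x'}$, rank $r+N$ is at least as good as rank $r-1$, and $z^{x'}_{r-1}<x$. These two comparisons give
$$
s(x)N<x'-x\le s(x')(N+1).
$$
Define $T(x)=x-\sum_{j\ge1:\,y_j<x}s(y_j)$. Each $y_j$ between $x$ and $x'$ has $s(x')\le s(y_j)\le s(x)$, so
$$
0<T(x')-T(x)\le s(x')\le s(0).
$$
Thus $T$ is injective on $B$, and $T(B)$ has diameter at most $s(0)$. Since $T$ is a translation on each gap between consecutive $y_j$, the sets $B$ and $T(B)$ have the same measure. ∎

**Lemma 6.4.** *For $1\le\gamma<\infty$, the number $R$ of rejections made by $\mathrm{SL}_\gamma$ at level $q$ satisfies $R_{\rm SL}(q/2)\le R\le R_{\rm BH}(q)$.*

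*Proof.* If $t_R>0$, optimality and concavity give $s\ge t_R-t_{R-1}\ge s\,(p_{(R)}/t_R)^\gamma$. So $p_{(R)}\le t_R$, which also holds when $t_R=0$. Comparison with $k=0$ gives $t_R\le sR$, and the upper bound follows.

Suppose $k:=R_{\rm SL}(q/2)>R$, and put $\delta=s(k-R)$. Optimality for SL gives $p_{(k)}\le p_{(R)}+\delta/2\le t_R+\delta/2$. By the convexity of $t\mapsto t^\gamma$,
$$
t_k^{\gamma+1}-t_R^{\gamma+1}\le(\gamma+1)\,\delta\,(t_R+\delta/2)^\gamma\le(t_R+\delta)^{\gamma+1}-t_R^{\gamma+1}.
$$
Hence $sk-t_k\ge sR-t_R$, contradicting the choice of $R$ as the largest maximizer. ∎

### 6.2 Asymptotic formula for the error proportions

Suppose now that the pairs $(H_i,p_i)$ are i.i.d., that $H_i$ is true with probability $\pi_0\in(0,1)$, and that null $p$-values are uniform. Assume that the marginal density $f$ is continuous and strictly decreasing on $(0,1]$, with $f(0+)=\infty$. This holds for one-sided Gaussian location tests with positive non-null means, and for the model of Section 4.

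Let $Q$ be the marginal quantile function. Fix $\theta\in(0,1]$ and $\gamma\in(0,\infty)$. For $u\in(0,1]$, define
$$
G(u)=\frac{Q(u)-Q((1-\theta)u)}{\theta u}\qquad\text{or}\qquad G(u)=\frac{Q(u)^{\gamma+1}}{(\gamma+1)\int_0^uQ(v)^\gamma\,dv},
$$
for SSU with $d_k=\lceil\theta k\rceil$ and for $\mathrm{SL}_\gamma$, respectively. Let $\operatorname{FDP}(k)$ be the corresponding ratio in (1) or (3), evaluated at $R=k$.

**Theorem 6.1.** *For either procedure, $G$ is continuous and strictly increasing, and $G(u^*)=q$ has a unique solution $u^*\in(0,1)$. Almost surely as $m\to\infty$,*
$$
\frac Rm\to u^*,\qquad\max_{k\ge\varepsilon m}\big|\operatorname{FDP}(k)-\pi_0G(k/m)\big|\to0\quad\text{for every }\varepsilon\in(0,1).
$$
*In particular, $\operatorname{FDP}(R)\to\pi_0q$ almost surely and in mean.*

**Remark 6.1.** The theorem shows that the list cannot be lengthened by a positive fraction of $m$ without taking its limiting error proportion above $\pi_0q$. It also gives a strict gain over the existing procedures. The limiting rejection fraction of SL solves $Q'(u)=q$ (Soloff et al., 2024), and that of BH at level $\theta q$ solves $Q(u)/(\theta u)=q$ (Genovese and Wasserman, 2002). Since $G(u)$ is a weighted average of the strictly increasing function $Q'$ over $(0,u)$, $u^*$ exceeds the first. For SSU with $\theta<1$ we have $G(u)<Q(u)/(\theta u)$, so $u^*$ exceeds the second as well.

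*Proof.* Since $f\ge\pi_0$, the function $Q$ is continuous on $[0,1]$. Its derivative $Q'=1/f(Q)$ is continuous and strictly increasing, with $Q'(0+)=0$. In the two cases,
$$
G(u)=\frac1\theta\int_{1-\theta}^1Q'(uv)\,dv\qquad\text{and}\qquad\frac1{G(u)}=(\gamma+1)\int_0^1v^\gamma f(vQ(u))\,dv.
$$
So $G$ is continuous and strictly increasing, with $G(0+)=0$. Both $Q'$ and $f$ integrate to one, the first is increasing and the second is decreasing. Hence $G(1)\ge1>q$, and $u^*$ exists and is unique.

By the Glivenko–Cantelli theorem and the uniform continuity of $Q$, almost surely $\max_k|p_{(k)}-Q(k/m)|\to0$. For $a\in\{0,\gamma\}$, the strong law gives
$$
\frac1m\sum_{i\in\mathcal H_0}p_i^a\,1\{p_i\le t\}\to\frac{\pi_0t^{a+1}}{a+1}.
$$
This convergence is uniform in $t$, because the functions are monotone and the limit is continuous. Substituting these limits in (1) and (3) proves the claim about $\operatorname{FDP}(k)$. It remains to show that $R/m\to u^*$.

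*SSU.* Let $u$ be the limit of $R/m$ along a subsequence. If $u>0$, then $G(u)\le q$ by Remark 3.1. So $u\le u^*$ in all cases.

Suppose $u<u^*$. Then there is $u'\in(u,1)$ with
$$
Q(u')<Q((1-\theta)u)+q\theta u'.
$$
For $u>0$ this follows from $G(u)<q$ and continuity, and for $u=0$ it follows from $Q'(0+)=0$. Along the subsequence, $\lceil mu'\rceil$ is eventually a witness for $R$, contradicting (5).

*$\mathrm{SL}_\gamma$.* As a function of $u=k/m$, the objective in (6) converges uniformly to $qu-t(u)$, where
$$
t(u)=\Big((\gamma+1)\,q\int_0^uQ(v)^\gamma\,dv\Big)^{1/(\gamma+1)}.
$$
The derivative of this limit is
$$
q\big[1-(Q(u)/t(u))^\gamma\big]=q\big[1-(G(u)/q)^{\gamma/(\gamma+1)}\big],
$$
which is positive below $u^*$ and negative above it. The limit is thus continuous on $[0,1]$ with unique maximizer $u^*$, and $R/m\to u^*$. ∎
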